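# The Smallest Funnel for Underactuated Vehicles That Cannot Reverse Their Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel control asks one controller to keep the tracking error within a prescribed bound under all bounded disturbances, whose size is unknown. We show that a vehicle whose thrusters only push forward cannot meet this requirement below a radius fixed by its inertia, even with unlimited thrust. The cause is a necessary condition valid for all mechanical systems with one-sided inputs and forces at most quadratic in the velocity.

For planar vehicles with subquadratic drag we locate the threshold. Let $c=I_z/(mh)$, where $h$ is the largest moment arm of the thrust. With two parallel thrusters the threshold is exactly $4c/3$. With a stern thruster steerable through $\pm\bar\alpha$, $\bar\alpha\le\pi/6$, it lies between $\frac43c\cos\bar\alpha$ and $\frac43c(1+\frac12\sin\bar\alpha)$. The upper bounds come from a switching controller that knows only $\bar\alpha$ and an upper bound on $c$. From an explicit set of initial poses, it tracks every reference with bounded velocity and acceleration, using thrust that is bounded but not capped in advance.

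If the steering rate is limited, the threshold is exactly $2c$ for known inertia, decoupled linear damping and a rudder initially hard over. In that case no funnel is feasible by state feedback when $c$ is uncertain.

## I. Introduction

Funnel control [2], [4] and prescribed performance control [3] confine a tracking error to a tube chosen by the user. They need neither a model nor a bound on the disturbances, and for fully actuated systems the tube may be arbitrarily narrow. The KDF framework [5] builds motion planning on this property. A planner leaves a clearance equal to the funnel radius, and the controller keeps the robot within it.

Lapandić, Verginis, Dimarogonas and Wahlberg [1] carried this scheme to a surface vehicle with one stern thruster that cannot reverse and turns through at most $\pm\pi/6$. Their stability theorem assumes that the closed-loop thrust stays above a positive constant, and that the resulting torque dominates the unknown dynamics. They advise against narrow funnels because of the large inputs involved, and leave the effect of funnel size for future work. Which funnels can be guaranteed for such a vehicle without assumptions on the closed loop?

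Earlier work does not settle this. Prescribed performance for underactuated marine vehicles was obtained in [6] with independent forces and torques. Funnel control under saturation either imposes a feasibility inequality [7] or widens the funnel [8], and both restrictions disappear as the input limit grows. Lynch [9] studied controllability of a planar body with unilateral thrusters and no disturbances. Tracking by oscillatory inputs [10] relies on reversible actuators. Recent designs treat pivoted unidirectional actuators [11] and stabilization of vessels in polar coordinates [12]. Reachability methods compute tracking bounds when the model and the disturbance set are known [13]. To our knowledge, no lower limit on the funnel radius that persists under unlimited thrust has been given for these vehicles.

In this paper we find such a limit. A gust along the thrust direction cannot be cancelled by the input, and a strong enough gust makes the previous velocity negligible. A finite sequence of gusts therefore makes the vehicle move like a car that cannot stop. The controller can use the same effect: a strong enough thrust makes the previous velocity and the disturbance negligible, so that a stored maneuver can be restarted as if from rest.

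Our contributions are 1) a necessary condition for funnel control of general mechanical systems with one-sided inputs, 2) lower bounds on the radius for every causal controller, 3) a model-free controller for subquadratic drag whose radius threshold is optimal for parallel thrusters and within a factor $1.45$ of optimal for the actuator of [1], and 4) a proof that, under a steering-rate limit, funnel control can be possible with known inertia and impossible without it.

Compared to [1], we assume nothing about closed-loop signals, and the reference may stop or reverse. Our controller is a feasibility construction that may use very large inputs, and it does not cover quadratic drag. The classical ingredients are bounded-curvature paths [14], the center of oscillation [15], Euler polygons from viability theory [16], dynamic time scaling [17], and switching through controllers of increasing gain [18].

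Section II formulates the problem. Section III gives the lower bounds and the controller. Section IV treats rate-limited steering, Section V draws consequences for planning, and Section VI concludes.

## II. Problem Formulation

We identify the plane with $\mathbb C$. Let $p$ be the position of the center of mass minus the reference $p_{\rm des}$, let $\psi$ be the heading, and put $q=(p,\psi)$. As in [1, Eq. (2)], the mass $m$ is the same in surge and sway.

A thrust $F_T\ge0$ at an angle $|\alpha|\le\bar\alpha$ is a nonnegative combination of the two extreme thrusts. Hence

$$
\begin{aligned}
\ddot p&=a\,e^{i\psi}\big(u_+e^{-i\bar\alpha}+u_-e^{i\bar\alpha}\big)+f_p(t,q,\dot q)+e^{i\psi}d_p(t),\\
\ddot\psi&=b\,(u_+-u_-)+f_\psi(t,q,\dot q)+d_\psi(t),\qquad u_\pm\ge0,
\end{aligned}\tag{1}
$$

with $a=1/m$ and $b=h/I_z$. For a stern thruster at distance $|\Delta_x|$ from the center of mass, $0<\bar\alpha\le\pi/6$ and $h=|\Delta_x|\sin\bar\alpha$. We also allow $\bar\alpha=0$ with $h>0$. This describes two parallel thrusters at lateral offsets $\pm h$, as on a catamaran or a planar multirotor.

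The term $f=(f_p,f_\psi)$ contains the drag and $-\ddot p_{\rm des}$, and $d=(d_p,d_\psi)$ is the disturbance. The relevant length is

$$c=\frac ab=\frac{I_z}{mh}.$$

Let $\rho(t)>0$ be continuous and nonincreasing, with limit $\rho_\infty$.

**Problem 1.** Given the initial state, find a causal controller such that, for every bounded measurable $d$, the closed loop has a solution, every solution on a compact interval extends to $[0,\infty)$, and $|p(t)|<\rho(t)$ throughout.

Inputs are locally bounded, with no cap fixed in advance. Unless stated otherwise, the impossibility results allow the controller to be dynamic or discontinuous, to know the model, and to measure $d$.

**Assumption 1.** The function $f$ is measurable in $t$ and continuous in the state. For some unknown $K$ and $\gamma\in[0,2]$, it satisfies $|f|\le K(1+|\dot q|)^\gamma$ whenever $|p|\le\rho(0)$.

This covers all references with bounded velocity and acceleration. Linear damping gives $\gamma=1$ and quadratic drag gives $\gamma=2$.

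## III. Main Results

### A. Transformed dynamics

Put $s=\sin\bar\alpha$, $k=\cos\bar\alpha$, $n=s+ik$, $\ell=cs$ and $R=ck$. Let

$$Z=x+iy=-pe^{-i\psi},\qquad \nu=\dot pe^{-i\psi},\qquad r=\dot\psi .$$

Thus $Z$ is the reference as seen from the vehicle. With $A=ak(u_++u_-)$ and $N=b(u_+-u_-)$, the *free model*, in which $f=d=0$, is

$$\dot Z=-\nu-irZ,\qquad \dot\nu=-ir\nu+A-i\ell N,\qquad \dot r=N,\qquad R|N|\le A.\tag{2}$$

If $(q(t),u(t))$ solves the free model, so does $(q(\sigma t),\sigma^2u(\sigma t))$. We call this playing the input at *scale* $\sigma$.

The velocities that an impulse can produce from rest define the *kinematic model*

$$x'=-1+\kappa y,\qquad y'=\kappa(\ell-x),\qquad|\kappa|\le1/R.\tag{3}$$

For constant $\kappa\neq0$, the point $Z$ rotates about $\ell+i/\kappa$, clockwise if $\kappa>0$. We call the points $\ell+iy$ with $|y|\ge R$ *turning centers*.

### B. Limits imposed by the input constraints

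Consider a general system

$$\ddot q=f(t,q,\dot q)+G(q)(\phi\upsilon+d),\qquad\phi\ge0,\quad\upsilon\in U,\tag{4}$$

where $U$ is compact and convex, $G$ is locally Lipschitz, and $|f|\le K(1+|\dot q|)^2$. Angles and rotations are embedded in a Euclidean space, which only adds quadratic terms to $f$.

**Theorem 1.** *Suppose that a causal controller keeps $q$ in a compact set, in the sense of Problem 1, for every piecewise constant $d$ with finitely many jumps and values in the cone generated by $U$. Let $\mathcal A_T$ be the closure of the set of configurations visited at times $t\ge T$. Then from every point of $\mathcal A_T$ there starts a solution of*

$$q'=G(q)\upsilon,\qquad\upsilon\in U,\tag{5}$$

*that stays in $\mathcal A_T$ forever. If $|\dot\upsilon|$ is limited by a fixed constant, then the closure of the set of visited pairs $(q,\upsilon)$ is forward invariant under (5) with $\upsilon$ frozen.*

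**Remark 1.** When $0\notin G(q)U$, the system (5) cannot stop, so the funnel must contain one of its perpetual motions. The condition does not involve $f$.

**Remark 2.** The theorem uses the defining requirement of funnel control, that one controller handles all bounded disturbances. It makes no claim about controllers designed for a known disturbance bound.

*Proof of Theorem 1:* **Part I.** We first force one Euler step of (5). Let $B$ bound both $|G(q)\upsilon|$ and its Lipschitz constant in $q$ on the compact set. Put $M=B+2$ and take $\delta>0$ with $KM^2\delta<1$.

Suppose the state $(q_0,v_0)$ is visited at time $t_0\ge T$. After $t_0$, replace the disturbance by $\sigma^2\upsilon_0$, where $\upsilon_0\in U$. By causality the past is unchanged. By convexity the total input is $\tilde\phi\tilde\upsilon$, with $\tilde\phi\ge\sigma^2$ and $\tilde\upsilon\in U$. Define $I(t)$ and $t_1$ by

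$$I(t)=1+|v_0|+\int_{t_0}^t\tilde\phi,\qquad\int_{t_0}^{t_1}I=\delta .$$

Then $t_1-t_0\le\sqrt{2\delta}/\sigma$.

As long as $t\le t_1$ and $1+|\dot q|\le MI$, monotonicity of $I$ gives

$$\int_{t_0}^t|f|\le KM^2\delta\,I(t)<I(t),$$

and hence $1+|\dot q|<I+BI+I=MI$. The bound therefore holds up to $t_1$, and $|q-q_0|\le M\delta$. Integrating (4) yields

$$|\dot q(t)-I(t)G(q_0)\bar\upsilon(t)|\le(1+B)(1+|v_0|)+(BM+KM^2)\,\delta\,I(t),$$

where $\bar\upsilon(t)\in U$ is the $\tilde\phi$-weighted mean of $\tilde\upsilon$. Integrate once more and take $\sigma$ large. This gives

$$q(t_1)=q_0+\delta\,G(q_0)\upsilon_*+O(\delta^2),\qquad\upsilon_*\in U,$$

with a constant that depends only on $B$ and $K$.

**Part II.** The point $q(t_1)$ is again visited under an admissible disturbance, so the step can be repeated any number of times. We obtain Euler polygons with vertices in $\mathcal A_T$.

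Let $\delta\to0$, and let the starting points tend to any given point of $\mathcal A_T$. Along a subsequence the polygons converge locally uniformly, and their controls converge weakly-\* to a function with values in $U$. The limit solves (5) and stays in $\mathcal A_T$.

Under a rate limit, choose $\upsilon_0=\upsilon(t_0)$ and take $\sigma$ so large that $\upsilon$ changes by at most $\delta^2$ per step. The limiting control is then constant. $\square$

**Corollary 1.** *Let a rigid body in space have mass $m$ and inertia $J$. Let its control wrench in the body frame be $\phi(F,\tau)$, where $\phi\ge0$ and $(F,\tau)$ lies in a compact convex set $U$ on which $\langle F,e\rangle=1$ for a fixed unit vector $e$. Let all other forces be at most quadratic in the velocity. If a controller keeps the position error below $\rho(t)$ for all bounded disturbance wrenches, then*

$$m\,\rho_\infty\max_U|J^{-1}\tau\times e|\ge1 .$$

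*Proof:* Let $\Theta$ be the attitude. Along a solution of (5) in $\mathcal A_T$,

$$\langle p,\Theta e\rangle'\ge 1/m-\rho(T)\max_U|J^{-1}\tau\times e| .$$

The function $\langle p,\Theta e\rangle$ is bounded, so the right side is not positive. Let $T\to\infty$. $\square$

For planar vehicles we obtain more, because the vehicle must also be able to stop gaining speed.

**Theorem 2.** *Suppose that Assumption 1 holds and that a controller solves Problem 1. Then:*

1. *$\rho_\infty\ge c$.*
2. *If $\gamma<2$, then $\rho_\infty\ge\frac43c\cos\bar\alpha$.*
3. *If $\bar\alpha>0$, there are no $T$ and $\rho_o<\cos\bar\alpha$ such that $x\ge0$ and $|y|\le\rho_o|Z|$ for all $t\ge T$ and all bounded $d$.*

**Remark 3.** Item 3 concerns the orientation funnel of [1], which keeps the reference ahead of the vehicle and bounds $|y|/|Z|$. For $\bar\alpha=\pi/6$ that bound cannot be guaranteed below $0.866$, however wide the distance funnel is. So the hypotheses of [1, Theorem 1] cannot simply be dropped, even with unlimited thrust.

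The proof uses the following lemma. In it, $g=A-i\ell N$ includes any disturbance added to $u_\pm$, and no other disturbance acts.

**Lemma 1.** *Let $\gamma<2$ and $\delta>0$. There are $g_0$ and $T_0$ such that the following conditions cannot all hold on an interval of length $T_0$:*

- *$\delta\le|Z|\le\rho(0)$, and $\arg Z$ has a continuous branch $\vartheta$ with $|\vartheta|\le\pi$;*
- *$|g|\ge g_0$ and $-\operatorname{Im}(\bar Zg)\ge\delta|g|$.*

*The same is true of the mirror image of these conditions.*

*Proof:* Let

$$H=\operatorname{Re}(\bar p\dot p)+\mu\operatorname{Im}(\bar p\dot p)-\delta^2\vartheta r .$$

We have $\bar p\,e^{i\psi}g=-\bar Zg$, $|\dot\vartheta+r|\le|\dot p|/\delta$ and $|N|\le|g|/R$. Therefore

$$\dot H\ge\tfrac12\big(|\dot p|^2+\delta^2r^2\big)+\big(\mu\delta-\rho(0)-\pi\delta^2/R\big)|g|-C_1|f| .$$

Choose $\mu$ so that the coefficient of $|g|$ is $1$. Since $\gamma<2$ and $|H|\le C_2|\dot q|$, we get $\dot H\ge C_3H^2+|g|-C_4$ with $C_3>0$. For $g_0=C_4+1$, the function $H$ blows up within time $\pi/\sqrt{C_3}$. $\square$

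*Proof of Theorem 2:* For the system (1), equation (5) reduces to (3). Fix $T$ and write $\rho=\rho(T)$. By Theorem 1, every pose in $\mathcal A_T$ starts a solution of (3) with $|Z|\le\rho$ forever.

**Part I.** We study these solutions. Let $\xi=x-\ell$ and $D_\pm=|Z-(\ell\pm iR)|$. Then

$$(\xi^2+y^2)'=-2\xi,\qquad(D_\pm^2)'=-2\xi(1\mp\kappa R).\tag{6}$$

Suppose that $\xi$ eventually keeps one sign. Then $\xi$ is integrable and Lipschitz, so $\xi\to0$ and $y$ converges. The limit has $|y|\ge R$, since otherwise $\xi'$ would stay below a negative constant. We count this as reaching a turning center at infinite time.

We have $\xi'<0$ wherever $|y|<R$. So a solution that starts in $\xi\le0$ remains there until it reaches a turning center. A solution that starts in $\xi>0$ first reaches the line $\xi=0$. Every solution thus reaches a turning center, and $\rho^2\ge\ell^2+R^2=c^2$. Letting $T\to\infty$ proves item 1.

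Put $\tilde\rho=\sqrt{\rho^2-\ell^2}$. At a turning center in the disc, $\min D_\pm\le\tilde\rho-R$. By (6) and $D_++D_-\ge2R$, every pose in $\mathcal A_T$ satisfies

$$\min D_\pm\le\tilde\rho-R\ \text{ if }\xi\le0,\qquad\max D_\pm\ge3R-\tilde\rho\ \text{ if }\xi\ge0.\tag{7}$$

**Part II.** Let $\gamma<2$. We claim that $\mathcal A_T$ meets the double wedge $|y|\le|x|\tan\bar\alpha$.

Otherwise, by compactness, $|y|-|x|\tan\bar\alpha$ has a positive lower bound on $\mathcal A_T$. Along any trajectory $y$ then has constant sign after $T$, say positive. Since $|\ell N|\le A\tan\bar\alpha$,

$$-\operatorname{Im}(\bar Zg)=yA+x\ell N\ge\delta|g|$$

for some $\delta>0$. A large constant forward disturbance now contradicts Lemma 1.

So take a pose of $\mathcal A_T$ in the wedge. If $x\le0$, then $Z$ makes an angle of at least $\pi/2$ with both points $\ell\pm iR$, so $\min D_\pm\ge R$. If $0\le x\le\ell$, then $\min D_\pm\ge R-\ell\tan\bar\alpha\ge2R/3$. In both cases (7) gives $\rho\ge5R/3$.

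If $x\ge\ell$, both angles are at most $\pi/2$, so $D_\pm^2\le\rho^2+c^2$. By (7) and concavity of the square root,

$$3R\le\sqrt{\rho^2+R^2+\ell^2}+\sqrt{\rho^2-\ell^2}\le\sqrt{\rho^2+R^2}+\rho .$$

Hence $\rho\ge4R/3$. Letting $T\to\infty$ proves item 2.

**Part III.** The sector in item 3 is contained in $|y|\le Rx/x_1$ for some $x_1>\ell$. By (6), a solution of (3) cannot keep $x\ge x_1$ forever. Once $x<x_1$, the inequality $x'\le-1+x/x_1$ drives $x$ below zero. This contradicts Theorem 1. $\square$

### C. Control design

The controller knows $\bar\alpha$ and a bound $\bar c\ge c$. We choose the unit of length so that $\bar c=1$, and put

$$\beta=\frac{4+2s}{3},\qquad w_*=\beta-1\ge s .$$

The vehicle will normally circle the reference at distance $\beta$, with its bow pointing inward. When it is disturbed too much, it performs a recovery maneuver at a larger scale.

*1) A safety function common to all vehicles.* For $y\ge0$ define

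$$\Phi=\sqrt{(x-s)_+^2+(y+k)^2},\qquad W_1=\sqrt{s^2+(2k-\Phi)_+^2},$$

$$W_2=\begin{cases}|Z-n|,&kx\le sy,\\ |Z|-1,&kx>sy,\end{cases}\qquad W=\max(W_1,W_2),$$

and extend $W$ evenly in $y$. On the ray $Z=tn$, the two formulas for $W_2$ differ only for $t<1$, where $W_1\ge1-t$. So $W$ is continuous. Moreover,

$$|Z|-1\le W(Z)\le|Z|+1,\qquad W(\beta)=w_*.\tag{8}$$

The last equality needs $W_1(\beta)\le\beta-1$, which follows from

$$4k\Phi(\beta)\ge4-3s^2+2(1-s)\beta .$$

After multiplying by $3$ and squaring, this reads $s(32-24s+24s^2-41s^3)\ge0$, which holds for $s\le1/2$.

**Lemma 2.** *Let $0<c\le1$, $y_0\ge0$, $Z_0=x_0+iy_0$ and $w=\max(W(Z_0),w_*)$. Some solution of (3) leads from $Z_0$ to a turning center $E$, with $W\le w$ throughout. The point $E$ lies in the convex set*

$$\mathcal D=\{|Z-n|\le w,\ y\ge y_w\},\qquad y_w=\max\big(0,\,k-\sqrt{w^2-s^2}\big).$$

*Proof:* The set $\mathcal D$ contains the rectangle $Q=[0,s]\times[y_w,k]$, and $W\le w$ on $\mathcal D$.

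Conversely, a point with $y\ge0$ and $W\le w$ lies either in $\mathcal D$ or in $\mathcal R=\{x>s,\ kx>sy\}$. Indeed, if $x\le s$, then $\Phi=y+k$ gives $y\ge y_w$, and either $W_2=|Z-n|$ or $Z\in Q$. If $x>s$ and $kx\le sy$, then $y>k$ and $W_2=|Z-n|$.

While $Z\in\mathcal R$, use $\kappa=-1/R$. Then $x'\le-1$ and $y'\ge0$. Since $\ell\le s$ and $R\le k$,

$$\tfrac12(|Z|^2)'=-x-\frac{\ell y}{R}\le0,\qquad\tfrac12(\Phi^2)'\ge\frac{(x-s)(k-R)}{R}\ge0 .$$

So $W$ does not increase, and $Z$ enters $\mathcal D$ in finite time.

Suppose now that $x>\ell$. If $y>k$, use $\kappa=1/y$ to descend vertically to $y=k$. Then use $\kappa=0$ to move horizontally to $x=\ell$. The endpoint is in $Q$, so both segments are in $\mathcal D$.

Now $x\le\ell$. If $Z$ is not yet a turning center, use $\kappa=1/R$ to rotate about $cn$ to the top of the circle, which is one. On this arc $x\le\ell$, the coordinate $y$ does not decrease, and

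$$(|Z-n|^2)'=2(1-c)(kx-sy)/R .$$

The distance to $n$ can grow only where $kx>sy$, and such points of the arc lie in $Q$. So the arc stays in $\mathcal D$. $\square$

*2) The holding orbit.* The state $\chi_*=(Z,\nu,r)=(\beta,-i\beta,1)$ is an equilibrium of (2). Its input $(A,N)=(\beta,0)$ is interior to the input cone.

The linearization there is controllable. To see this, write $\nu=\nu_1+i\nu_2$, denote deviations by tildes, and put $\omega=\tilde\nu_2+\ell\tilde r$. The variables $\tilde\nu_1$ and $\tilde r$ are directly actuated, and

$$\dot\omega=-\tilde\nu_1,\qquad\tfrac{d}{dt}(\tilde x-\omega)=\tilde y,\qquad\dot{\tilde y}=-\omega-\tilde x-(\beta-\ell)\tilde r,$$

with $\beta>\ell$. Hence a linear feedback makes $\chi_*$ locally exponentially stable with admissible inputs. The same holds for the mirror image of $\chi_*$.

*3) The recovery maneuver.*

**Lemma 3.** *Let $0<c\le1$ and $\varepsilon>0$. From rest at any $Z_0$, a bounded admissible input steers (2) into any prescribed neighborhood of $\chi_*$ or its mirror image, keeping $W<\max(W(Z_0),w_*)+\varepsilon$.*

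*Proof:* By symmetry let $\operatorname{Im}Z_0\ge0$. We use the following *restart principle*. Play a bounded input at scale $\sigma$ from a given pose, with any fixed initial velocity. As $\sigma\to\infty$, the rescaled trajectory converges to the one that starts from rest. Maneuvers designed from rest can therefore be concatenated with arbitrarily small error.

From rest, the input $(A,N)=(1,\kappa)$ applied for time $\sqrt{2\delta}$ performs an Euler step of (3) of length $\delta$, with error $O(\delta^2)$. By concatenation we can follow the path of Lemma 2 as closely as we like. It remains to construct a maneuver from rest at $E=\ell+iy_1$, where $y_1\ge R$.

Take $\eta>0$ small. Join $E+\eta$ to $\beta$ by moving vertically to $y=k$, then horizontally to the circle $|Z|=\beta$, then clockwise along that circle.

Up to the circle, each point of this path is within $\eta$ of $\mathcal D$, or has $y=k$, $x\ge s$ and $W\le w_*$. On the arc $\Phi\ge\Phi(\beta)$, so $W\le w_*$ by (8). The whole path also satisfies

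$$x>\ell,\qquad y\ge0,\qquad x(x-\ell)+y^2>Ry.\tag{9}$$

This is clear where $y\ge R$. On the arc it follows from $\ell x+Ry\le c\beta<\beta^2$.

Parametrize the path smoothly by the heading, pausing at its corners and ends. In the next formulas primes denote $d/d\psi$. Differentiating $p=-Ze^{i\psi}$ twice shows that we obtain an exact solution of the free equations by setting

$$\lambda=\frac{y-2x'-y''}{x-\ell+y'},\qquad r=\exp\!\int\!\lambda\,d\psi,$$

$$N=\lambda r^2,\qquad A=r^2\big(x+2y'-x''+\lambda(y-x')\big).$$

As the parametrization is slowed down, $(A-R|N|)/r^2$ tends uniformly to $x+(y^2-Ry)/(x-\ell)$. This is positive by (9), so a slow parametrization is admissible. The solution ends with $Z=\beta$ and $\nu=-i\beta r$.

During the initial pause $\lambda=y_1/\eta$. The pause therefore lasts less than $\eta/R$ in time, however many turns it contains. By adding turns we make the remaining time as short, and the final $r$ as large, as we wish.

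This solution starts with $r=1$ and $\nu=-i(E+\eta)$. From rest at $E$, the admissible impulse $(A,N)=(y_1,1)$ gives $r=1$ and $\nu=-iE$. Under the same subsequent input the two headings coincide, so the positions differ by at most $\eta(1+t)$ and the velocities by $\eta$.

Finally, take $\eta$ small, replace the impulse by a short pulse, and rescale time so that the final $r$ equals $1$. $\square$

*4) Plans.* Fix $(Z_0,a,b)$ with $a/b\le1$, and a tolerance $\varepsilon'$. Let $\mathcal N$ be a small sublevel set of a Lyapunov function for the holding feedback, on which $W<w_*+\varepsilon'$. By Lemma 3, some input leads from rest at $Z_0$ into the interior of $\mathcal N$. This input followed by the holding feedback is a *plan*.

By continuous dependence, and strict decrease of the Lyapunov function on $\partial\mathcal N$, the plan has a margin $\eta>0$ and a speed bound $V$ with the following property:

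> **(P)** Let the initial state be within $\eta$ of rest at $Z_0$, let the gains be within $\eta$ of $(a,b)$, and let the accelerations be perturbed by at most $\eta$ while the speed is at most $V$. Then the speed stays below $V$. The maneuver keeps $W<\max(W(Z_0),w_*)+\varepsilon'$ and ends in the interior of $\mathcal N$, where the state remains.

We shrink $\eta$ so that $W$ differs from $W(Z_0)$ by less than $\varepsilon'$ within distance $\eta$ of $Z_0$.

*5) The supervisor.* Let $w_0=\max(W(Z(0)),w_*)$. Assume $1+w_0<\rho(0)$ and $\beta<\rho_\infty$, and choose $\varepsilon,T>0$ with

$$1+w_0+\varepsilon<\rho(T),\qquad\beta+\varepsilon<\rho_\infty.\tag{10}$$

The controller runs through stages $j=1,2,\dots$, with tolerances $\varepsilon_j=2^{-j}\varepsilon$. Stage $j$ is designed for the hypothesis

$$(a,b)\in P_j=\{1/j\le a\le j,\ 1/j\le a/b\le1\},\qquad|f|+|d|\le j(1+|\dot q|)^{2-1/j}.\tag{H$_j$}$$

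Cover the compact set $\{W\le w_0+\varepsilon\}\times P_j$ by the $\eta/2$-neighborhoods of finitely many plans with $\varepsilon'=\varepsilon_j/2$. Let $\eta_j$ be their smallest margin. Stage $j$ begins at a time $t_j$ and has three phases.

- **Probe.** Apply $u_+=1/\delta_j$, $u_-=0$ for time $\delta_j$. Estimate $a$ by the modulus of the change in $\dot p$, and $b$ by the change in $r$. Project the estimate onto $P_j$. Select a plan whose $\eta/2$-neighborhood contains $Z(t_j)$ together with this estimate.
- **Maneuver.** Play the input of the plan at scale $\sigma_j$.
- **Hold.** Apply $\sigma_j^2$ times its holding feedback, evaluated at $(Z,\nu/\sigma_j,r/\sigma_j)$.

The stage ends, and the next begins, as soon as one of three alarms occurs:

- $W$ reaches $\max(W(Z(t_j)),w_*)+\varepsilon_j$;
- $|\dot q|$ reaches a bound $V_j$;
- the scaled state is outside the interior of $\mathcal N$, at the end of the maneuver or later.

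The constants $\delta_j$, $\sigma_j$ and $V_j$ are fixed in the proof below, using only the design data and the initial state.

### D. Stability

**Theorem 3.** *Let $0\le\bar\alpha\le\pi/6$ and $\bar c>0$, and suppose that*

$$\rho_\infty>\tfrac43\bar c\left(1+\tfrac12\sin\bar\alpha\right),\qquad\rho(0)>\bar c\,\big(1+W(Z(0)/\bar c)\big).\tag{11}$$

*The initial velocity is arbitrary. Then the controller of Section III-C solves Problem 1 for all $a,b>0$ with $a/b\le\bar c$ and all $f$ that satisfy Assumption 1 with $\gamma<2$. It switches finitely often, and the velocities and inputs are bounded on $[0,\infty)$.*

**Remark 4.** Take $\bar\alpha=0$, $\gamma<2$ and $\bar c=c$. By Theorems 2 and 3, the infimum of the feasible values of $\rho_\infty$ is exactly $4c/3$. For $\bar\alpha\le\pi/6$ the two bounds differ by a factor of at most $5/(2\sqrt3)<1.45$.

**Remark 5.** By (8), the second condition in (11) holds for every heading if $\rho(0)>|p(0)|+2\bar c$. It also holds near the pose $Z(0)=\beta\bar c$ for every constant funnel that satisfies the first condition.

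**Remark 6.** The input bound depends only on the design data, the initial state, and an index $j$ for which (H$_j$) holds. A thrust limit above this bound is never reached. This condition involves no closed-loop signals.

*Proof of Theorem 3:* **Part I.** We choose the constants so that no alarm occurs in stage $j$ if (H$_j$) holds. Put $V_0=|\dot q(0)|$, so that stage $j$ starts with speed at most $V_{j-1}$.

Under (H$_j$), and for small $\delta_j$, the speed during the probe stays below a constant $V_j'$ independent of $\delta_j$. The change of pose and both estimation errors are then $O(\delta_j)$, uniformly.

Choose $\delta_j\le2^{-j-1}T$ so small that these errors are below $\eta_j/2$ and that $W$ changes by less than $\varepsilon_j$. After the probe, the pose and the true gains are then within the margin of the selected plan.

Let $V$ be the largest speed bound among the plans of the stage. At scale $\sigma$, the initial speed is at most $V_j'/\sigma$. While the scaled speed is at most $V$, the perturbation of the free model is at most

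$$j(1+\sigma V)^{2-1/j}\sigma^{-2}.$$

Both quantities tend to zero as $\sigma\to\infty$. Choose $\sigma_j$ so that both are below $\eta_j$, and so that every maneuver of the stage lasts at most $2^{-j-1}T$. Take $V_j>\max(V_{j-1},V_j',\sigma_jV)$. By (P), no alarm occurs.

**Part II.** We show that the funnel is respected whether or not (H$_j$) holds. In stage $j$, the first alarm limits the increase of $\max(W,w_*)$ to $\varepsilon_j$. Hence $W\le w_0+\varepsilon$ at all times, and a plan is always available.

All probes and maneuvers together last at most $T$. So some holding phase has begun by time $T$. During a holding phase of stage $j$ we have $W<w_*+\varepsilon_j$, and therefore $W\le w_*+\varepsilon$ ever after. By (8) and (10), $|p(t)|<\rho(t)$ both before and after time $T$.

Within each stage the speed and the input are bounded, so solutions exist and continue. The true vehicle satisfies (H$_j$) for all large $j$, because $\gamma<2$ and $d$ is bounded. By Part I, the first such stage never ends, if it is reached. Only finitely many stages occur, which proves the remaining claims. $\square$

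## IV. Rate-Limited Steering

The model of [1] lets the steering angle change instantly. Any finite rate limit changes the answer, because the steering is frozen on the time scale of a strong gust.

**Theorem 4.** *Let $0<\bar\alpha\le\pi/6$, let Assumption 1 hold, and let $|\dot\alpha|$ be limited by a fixed constant.*

1. *If $\gamma<2$ and Problem 1 is solvable, then $\rho_\infty\ge2c$.*
2. *Suppose that $a$ and $b$ are known, that $\alpha(0)=-\bar\alpha$, and that $|f_p|+|f_\psi+k_rr|\le K(1+|\dot p|)$ for unknown $K$ and $k_r>0$. If $\rho_\infty>2c$ and $\rho(0)>|p(0)|+2c$, then Problem 1 is solvable with bounded velocities and inputs, without moving the rudder.*
3. *Whatever $\rho$ is, no controller that measures only the state solves Problem 1, from the same initial state, for two vehicles with the same $\bar\alpha$ and different values of $c$.*

**Remark 7.** Item 2 controls two outputs with one nonnegative input. Items 2 and 3 together show that exact knowledge of the inertia can decide whether funnel control is possible at all.

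*Proof of Theorem 4:* **Part I.** We prove item 1. Suppose that $\delta=2c-\rho(T)>0$ for some $T$.

By Theorem 1, each pose visited after $T$ stays in the disc of radius $\rho(T)$ under (3) with the current $\kappa$ frozen. So $\kappa\ne0$, and by continuity $\kappa$ has constant sign along a trajectory, say positive. The center $C=\ell+i/\kappa$ satisfies $|C|\ge c$ and $|C|+|Z-C|\le\rho(T)$. Therefore

$$\operatorname{Re}(\bar ZC)\ge|C|\,(|C|-|Z-C|)\ge\delta|C| .$$

In particular $|Z|\ge\delta$ and $\arg Z\in(-\pi/2,\pi)$. The control contributes $g=-iNC$, for which $-\operatorname{Im}(\bar Zg)\ge\delta|g|$.

Add a disturbance of large constant size along the thrust direction, sampled at short fixed intervals. By the rate limit, it satisfies the same inequality with $\delta/2$, and so does the sum. This contradicts Lemma 1.

**Part II.** We prove item 3. On a compact interval, a closed-loop solution for one vehicle is also a closed-loop solution for the other, under a different bounded disturbance. So both vehicles visit the same pairs $(q,\alpha)$. By Theorem 1, the closure of this set is invariant under both frozen flows.

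If $\alpha=0$, these flows are unbounded. Otherwise they rotate $Z$ about two centers $C_1\neq C_2$, since the center is proportional to $c$. A half-turn about each translates $Z$ by $2(C_2-C_1)$. Repeating this leaves every disc.

**Part III.** We prove item 2. Keep $u_-=0$, and put $C=cn$ and $\zeta=p+Ce^{i\psi}$. The free model becomes

$$\ddot\zeta=-r^2Ce^{i\psi},\qquad\dot r=N\ge0 .$$

We use the supervisor without its probe, with $W=|\zeta|$ and $w_*=c$. The bound $|p|\le c+W$ replaces (8). We need a new maneuver and a new holding feedback.

*Centering.* From rest, the input $N=1$ applied for time $t$ moves $\zeta$ by $-Ce^{i\psi}t^4/12+O(t^6)$. The kinematic model reaches any heading while keeping $\zeta$ fixed. By the restart principle, we can move $\zeta$ to the origin arbitrarily close to a straight segment.

*Spin-up.* Measure $\psi$ from its current value. On $[0,1/\delta]$ set

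$$\lambda=\Lambda(1-\delta\psi)^3,\qquad\Gamma=\exp\!\int_0^\psi\!\lambda,\qquad r=\Gamma+\Gamma''=\Gamma(1+\lambda^2+\lambda').$$

For $\delta\le1/(9\Lambda)$ we have

$$r'=\Gamma\big[\lambda(1+\lambda^2+3\lambda')+\lambda''\big]\ge0,$$

so $N=rr'$ is admissible. One solution is $\dot\zeta=-Ce^{i\psi}(\Gamma'-i\Gamma)$, and it ends with $\dot p=0$. For this solution

$$\frac{d\zeta}{d\psi}=-Ce^{i\psi}L,\qquad L=\frac{\lambda-i}{1+\lambda^2+\lambda'} .$$

For fixed $\Lambda$ we have $|L|\le1+O(\delta)$, $L'=O(\delta)$ and $L''=O(\delta^2)$. Two integrations by parts, starting from $\zeta=0$, give

$$\zeta=iCe^{i\psi}L-iCL(0)+O(\delta).$$

Here $L(0)=O(1/\Lambda)$, and $L=-i$ at the end. So for large $\Lambda$ and then small $\delta$, the maneuver keeps $|\zeta|<c+\varepsilon'$ and ends with $p$ as small as we like.

We actually start from rest with an impulse, which gives $\dot\zeta=0$. This changes $\dot\zeta$ by a constant of size $O(\Lambda)$. The duration $\int d\psi/r$ is $O(\Lambda^{-3})+o(1)$ as $\delta\to0$, and the final $r$ tends to infinity. So the resulting changes in position and in the final $\dot p/r$ are arbitrarily small.

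Replace the impulse by a short pulse and rescale time. For any given $r_0$, the maneuver then ends with $r=2r_0$ and with $(p,\dot p)$ arbitrarily small.

*Holding.* Let $e=-ine^{i\psi}$ and $S=p+\dot p$, and apply

$$N=\max\big(0,\;1-\tfrac2c\operatorname{Re}(\bar eS)\big).$$

While $|p|+|\dot p|\le c/4$, we have $N\in[\frac12,\frac32]$, and the free model reads

$$\ddot p=-p-\dot p+ce-\bar Se^2 .$$

Suppose that $r\ge r_0\ge1$, that the scaled yaw damping coefficient is at most $\eta\le1$, and that the other scaled forces are at most $\eta$. The variable $z=\dot p+i(ce-\bar Se^2/2)/r$ removes the oscillating terms:

$$\dot p=z+O(1/r_0),\qquad\dot z=-p-z+O(1/r_0+\eta).$$

The linear part is exponentially stable. Hence $(p,\dot p)$ stays as small as we like if $r_0$ is large and the initial values and $\eta$ are small. For small $\eta$, the inequality $\dot r\ge\frac12-\eta(1+r)$ keeps $r\ge r_0$. The yaw damping bounds $r$ from above.

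Now take as the $j$-th hypothesis

$$k_r\in[1/j,j],\qquad|f_p|+|f_\psi+k_rr|+|d|\le j(1+|\dot p|).$$

Use $|p|\ge\varepsilon_j$ as the third alarm, and choose $V_j$ above the bound on the speed just obtained. The scaled perturbations vanish as $\sigma_j\to\infty$, so the proof of Theorem 3 applies. $\square$

## V. Kinodynamic Motion Planning

Theorem 3 provides the tracking layer that KDF requires. Suppose its hypotheses hold. Let $p_{\rm des}$ have bounded velocity and acceleration, and let its distance from the obstacles exceed $\rho(t)$ plus the radius of the hull. Then the vehicle never collides. The planner needs no curvature constraint and no minimum speed. Conversely, Theorem 2 bounds the clearance of every planner that relies on a circular funnel valid for all bounded disturbances.

As an illustration, take a boat with radius of gyration $1$ m, $|\Delta_x|=2$ m and $\bar\alpha=\pi/6$, so that $c=1$ m. With subquadratic drag its threshold lies between $1.15$ m and $1.67$ m. With a rate-limited rudder it is $2$ m, under the conditions of Theorem 4.

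Next take a multirotor whose parallel, non-reversing rotors lie at distance at most $h$ from a principal axis, with transverse moments of inertia at least $J_\perp$. Corollary 1 gives $\rho_\infty\ge J_\perp/(mh)$. For $m=1$ kg, $J_\perp=0.01$ kg m² and $h=0.17$ m, this is about $6$ cm.

## VI. Conclusion

Forward-only thrust puts a lower limit on the funnel radius that no amount of power removes. For planar vehicles with subquadratic drag, we determined the limit exactly for parallel thrusters and within a factor $1.45$ for a steerable stern thruster, using a model-free controller. Under a steering-rate limit, we found the exact threshold for known inertia and decoupled linear damping, and showed that state feedback cannot tolerate uncertainty in $c$.

The exact constant for instantaneous steering with $\bar\alpha>0$ remains open. So does the threshold under quadratic drag, where we proved only the lower bound $c$.
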